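\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{VP}[theorem]{Verification Problem}
\newtheorem{LP}[theorem]{Linear Program}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\mathbb S^{n\times n}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{\mathfrak S}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}
\title{The cost of computing and verifying contraction metrics\\ for weakly damped equilibria}
\author{Claude}
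\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contraction metric for an exponentially stable equilibrium can be computed by collocation of a matrix-valued PDE with radial basis functions (RBF), and then verified through a continuous piecewise affine (CPA) interpolation. Giesl, Hafstein and Mehrabinezhad proved that this succeeds once both discretizations are fine enough. We study how fine they must be. We work on an invariant unit ball, with systems that have bounded derivatives, admit a Lyapunov function with decay rate $\e$, and contract the Euclidean metric at the equilibrium.

For a fixed kernel and a fixed verification margin, the least number of collocation points lies, up to powers of $\e$, between two powers of the transient growth of the variational equation. For damped energy-conserving quadratic systems whose undamped flow has a positive Lyapunov exponent, this number is $e^{\Theta(1/\e)}$, although $|x|^2$ is a Lyapunov function. In explicit examples, even the exact solution of the PDE can be verified on a standard triangulation only if the mesh size is exponentially small.

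We then give a linear program for the logarithm of a conformal metric. It passes the same verification on all triangulations of bounded degeneracy and mesh size at most $c\e^2$. In dimension at least three this order is optimal: for a cubic system and small $\e$, standard triangulations of mesh size above $c'\e^2$ carry no CPA contraction metric at all.
\end{abstract}

\section{Introduction}

We study the autonomous system
\begin{equation}\label{ode}
\dot x=f(x),\qquad x\in\R^n,\quad n\ge2,
\end{equation}
with flow $\ph_t$. For a function $P$ with values in the symmetric matrices $\Sb$, put
\[
F(P)=Df^TP+P\,Df+P'_+,
\]
where $P'_+$ is the forward derivative along solutions. Suppose that $P$ and $-F(P)$ are uniformly positive definite on a compact, connected and positively invariant set. Then the set contains a single equilibrium, which is exponentially stable and attracts the whole set \cite{G15,GHM}. Such a \emph{contraction metric} can be sought without knowing the equilibrium, and it survives small perturbations of $f$; see \cite{LS} and the review \cite{GHK}.

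One way to compute a contraction metric is to look for a CPA function that satisfies finitely many matrix inequalities \cite{GH13}. This is a large semidefinite program. Another is to approximate the solution $M$ of
\begin{equation}\label{pde}
F(M)=-C,\qquad C\text{ constant and positive definite},
\end{equation}
by RBF collocation \cite{GW18,GW19}, which only takes a linear system. Giesl, Hafstein and Mehrabinezhad \cite{GHM} combined the two: they solve the linear system and merely check the inequalities. They proved that the check succeeds when the fill distance and the mesh size are below certain thresholds. Later work approximates $M$ by numerical integration and quadrature \cite{GHM23}, or verifies learned metrics, see \cite{Pr} and its references.

The thresholds of \cite{GHM} involve a Sobolev norm of the unknown $M$. This leaves open how large the discretizations really have to be, and what is lost by replacing the inequality $F(P)\prec0$ with the equation \eqref{pde}. We address both questions on the unit ball $K$, for a class $\cF_\e$ of systems with damping rate $\e$ (Definition \ref{class}). It contains all systems with bounded derivatives and $x\cdot f(x)\le-\e|x|^2$. The main examples are
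\begin{equation}\label{quad}
\dot x=g(x)-\e x,\qquad g\text{ homogeneous quadratic},\quad x\cdot g(x)=0,
\end{equation}
such as the damped rigid body. All their solutions satisfy $|\ph_t(x)|=e^{-\e t}|x|$. Our results are as follows.

\begin{enumerate}
\item Let $G=\sup\{\|D\ph_t(x)\|:x\in K,\ t\ge0\}$. For a fixed kernel and verification margin, and for every $f\in\cF_\e$, the least number $N^*$ of collocation points with which the method of \cite{GHM} succeeds satisfies
\[
\e^aG^{2/m}\le N^*\le(G/\e)^a
\]
(Theorem \ref{main}). Here $m$ is the Sobolev order of the kernel, rounded up, and $a$ is a constant. The points and the triangulation may be chosen freely. For \eqref{quad} this gives $N^*=e^{\Theta(1/\e)}$ whenever the undamped flow has a positive Lyapunov exponent.
\item Solving \eqref{pde} more accurately does not remove the exponential cost. Suppose that $g$ has the equilibrium $e_n$ with a real eigenvalue $\lambda\ge10\e$. Then the interpolation of the exact solution $M$ on the standard triangulation of spacing $\rho\le1$ is a contraction metric only if $\rho\le355e^{-2\lambda/\e}$ (Theorem \ref{mesh}).
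\item For every $f\in\cF_\e$, a linear program with one unknown per vertex yields a metric that passes the verification of \cite{GHM}, on every triangulation of bounded degeneracy and mesh size at most $c\e^2$ (Theorem \ref{lpthm}). Thus $O(\e^{-2n})$ simplices suffice.
\item For $n\ge3$ no choice of metric improves the order $\e^2$ on standard triangulations (Theorem \ref{opt}).
\end{enumerate}

We know of no earlier lower bounds of these kinds for RBF or CPA contraction metrics. The closest results concern Lyapunov functions. Ahmadi and Jungers \cite{AJ} showed that their degree or number of pieces is unbounded for switched linear systems. Zhao, Zhao and Gan \cite{ZZG} proved that the degree of a polynomial Lyapunov function can be exponential in the ratio of Lipschitz constant to decay rate, using systems of dimension at least eight. Our hard systems have a quadratic Lyapunov function, and the simplest is planar and quadratic.

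Some of our tools are well known. Multiplying a metric by the exponential of a Lyapunov function is a classical device \cite{LBS,G15}, and linear programs for CPA Lyapunov functions appear in \cite{Ma}. The proof of Theorem \ref{opt} reads the derivative at a vertex as an upwind difference, as in Markov chain approximations \cite{KD}. That a discretization can turn a convective instability into an absolute one is known in fluid mechanics \cite{CL}.

Section \ref{prelim} fixes the systems and the verification problem. Sections \ref{rbf} and \ref{cpa} treat the RBF and the CPA step. Section \ref{ex} contains examples and a comparison of robustness.

\section{Preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm of linear and multilinear maps, and $\|u\|_{C^j(A)}=\max_{i\le j}\sup_A\|D^iu\|$. Let $K_r=\{x:|x|\le r\}$ and $K=K_1$.

The following data are fixed: the dimension $n$, a matrix $C\succeq I$, numbers $L\ge2$ and $d\ge2\sqrt n$, and a positive definite kernel whose native space is $H^\sigma(\R^n)$ with an equivalent norm, where $\sigma>n/2+2$. The Wendland kernels used in \cite{GHM} qualify \cite[Chapter 10]{We}. We put $m=\lceil\sigma\rceil$. The letters $a$ and $c$ denote positive constants that depend only on these data and may change from line to line. We always assume $0<\e\le1/2$, so constant factors can be absorbed into powers of $\e$.

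\begin{definition}[Weakly damped systems]\label{class}
The class $\cF_\e$ consists of all $f\in C^{m+1}(\R^n;\R^n)$ with $\|f\|_{C^{m+1}(K_2)}\le L$ such that
\begin{enumerate}[label=(F\arabic*),nosep]
\item $K$ and $K_2$ are positively invariant;
\item $f(0)=0$ and $Df(0)+Df(0)^T\preceq-2\e I$;
\item some $V\in C^2(K_2)$ satisfies $V(0)=0$, $V(x)\ge|x|^2$, $\|D^2V\|\le L$ and $\nabla V\cdot f\le-2\e V$.
\end{enumerate}
The \emph{transient growth} of $f$ is $G=\sup\{\|D\ph_t(x)\|:x\in K,\ t\ge0\}\ge1$.
\end{definition}

If $x\cdot f(x)\le-\e|x|^2$ on $K_2$, then (F1)--(F3) hold with $V=|x|^2$. Let $\mu(x)$ be the largest eigenvalue of $Df(x)+Df(x)^T$. Since $|\nabla V(x)|\le L|x|$ and $V(x)\le L|x|^2$, every $f\in\cF_\e$ satisfies
\begin{equation}\label{basic}
|\ph_t(x)|\le\sqrt L\,e^{-\e t}|x|,\qquad \frac{2\e}{L}|x|\le|f(x)|\le L|x|,\qquad \mu(x)\le-2\e+2L|x|
\end{equation}
on $K_2$. In particular $G\le\exp(L^{3/2}/\e)$. Put
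\[
r_0=\e/(2L).
\]
On $K_{r_0}$ we have $\mu\le-\e$. Hence this ball is positively invariant, and $\|D\ph_t\|\le e^{-\e t/2}$ on it.

On the basin of attraction of $0$, which contains $K_2$, equation \eqref{pde} has the unique solution
\begin{equation}\label{M}
M(x)=\int_0^\infty D\ph_t(x)^TC\,D\ph_t(x)\,dt,
\end{equation}
and $M$ is of class $C^m$ \cite[Theorems 2.2 and 2.3]{GW19}. Since $|D\ph_t(x)v|\ge e^{-Lt}|v|$, we have $M\succeq I/(2L)$ on $K_2$.

\begin{definition}[Contraction metric]
Let $P$ be a $C^1$ or CPA function on a neighbourhood of $K$ with values in $\Sb$, and let $P'_+(x)=\lim_{s\downarrow0}(P(x+sf(x))-P(x))/s$. We call $P$ a \emph{contraction metric} on $K$ if $P$ and $-F(P)$ are uniformly positive definite on $K$.
\end{definition}

For any $C^1$ or CPA function $P$, the variational equation gives
\begin{equation}\label{int}
P(x)=D\ph_t(x)^TP(\ph_tx)D\ph_t(x)-\int_0^tD\ph_s(x)^TF(P)(\ph_sx)D\ph_s(x)\,ds,\qquad x\in K.
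\end{equation}

When we consider \eqref{quad}, the field $g$ is fixed and $L$ is so large that the system belongs to $\cF_\e$ for all $\e$. Let $\Phi_s$ be the flow of $g$. It maps $K$ onto itself, so $\max_K\|D\Phi_s\|$ is submultiplicative in $s$ and at least $1$. Its top Lyapunov exponent on $K$ is
\[
\Lambda=\lim_{s\to\infty}\frac1s\log\max_K\|D\Phi_s\|=\inf_{s>0}\frac1s\log\max_K\|D\Phi_s\|\ge0.
\]

\begin{lemma}[Transient growth of quadratic systems]\label{growth}
Consider \eqref{quad}. If $r=e^{-\e t}$ with $t\ge0$, then $\ph_t(K)=K_r$ and $\max_K\|D\ph_t\|\ge re^{\Lambda(1-r)/\e}$. Moreover, $\e\log G\to\Lambda$ as $\e\to0$.
\end{lemma}

\begin{proof}
By homogeneity $\ph_t=r\,\Phi_{(1-r)/\e}$, which gives the first assertion. Taking $r=\e$ yields $G\ge\e e^{\Lambda/\e-\Lambda}$. Conversely, $G\le\sup_{0\le s\le1/\e}\max_K\|D\Phi_s\|=e^{(\Lambda+o(1))/\e}$.
\end{proof}

\begin{definition}[Triangulations]
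A \emph{triangulation} $\cT=\{\T_\nu\}$ is a finite set of $n$-simplices, any two of which are disjoint or meet in a common face. We always require that $K$ lies in the interior of their union $\cD_\cT$, and we discard simplices that do not meet $K$. For $\T_\nu=\operatorname{co}(x_0,\dots,x_n)$, let $h_\nu$ be its diameter and $X_\nu$ the matrix with rows $(x_l-x_0)^T$. The triangulation is \emph{$(h,d)$-bounded} if $h_\nu<h$ and $h_\nu\|X_\nu^{-1}\|_1\le d$ for all $\nu$.

The \emph{standard triangulation} $\cT_\rho$ is formed from the simplices
\[
\rho\operatorname{co}\big(z,\ z+e_{\pi(1)},\ \dots,\ z+e_{\pi(1)}+\dots+e_{\pi(n)}\big),\qquad z\in\mathbb N_0^n,\quad\pi\text{ a permutation},
\]
and their reflections into the other orthants. It is $(h,2\sqrt n)$-bounded for $h>\sqrt n\rho$, see \cite[Remark 4.11]{GHM}.
\end{definition}

On a simplex of an $(h,d)$-bounded triangulation, an affine function $\ell$ has the gradient $X_\nu^{-1}(\ell(x_l)-\ell(x_0))_l$. Hence
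\begin{equation}\label{osc}
\|\nabla\ell\|_1\le\frac{nd}{h_\nu}\Big(\max_{\T_\nu}\ell-\min_{\T_\nu}\ell\Big).
\end{equation}
Suppose that $\ell$ interpolates $u\in C^2$ at the vertices. Subtracting the linear Taylor polynomial of $u$ at a vertex $x_k$ and applying \eqref{osc}, we obtain
\begin{equation}\label{interp}
\|\nabla\ell-\nabla u(x_k)\|_1\le nd\,h_\nu\max_{\T_\nu}\|D^2u\|.
\end{equation}

\begin{VP}[{\cite[Section 4]{GHM}}]\label{vp}
Let $P:\cD_\cT\to\Sb$ be continuous and affine on each simplex. On $\T_\nu$, let $w^\nu_{ij}=\nabla P_{ij}$, $D_\nu=\max_{i,j}\|w_{ij}^\nu\|_1$ and $C_\nu=\max_{\T_\nu}\|P\|$. Let $B_\nu$ and $B_{3,\nu}$ bound the second and third partial derivatives of the components of $f$ on $\T_\nu$; we take them to be at most $L$ if $\T_\nu\subset K_2$. Put
\begin{align*}
A_\nu(x)&=Df(x)^TP(x)+P(x)Df(x)+\big(w^\nu_{ij}\cdot f(x)\big)_{i,j},\\
E_\nu&=n^2(1+4\sqrt n)B_\nu D_\nu+2n^3B_{3,\nu}C_\nu.
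\end{align*}
We say that $P$ \emph{passes with margin} $\delta>0$ if, for every $\nu$ and every vertex $x_k$ of $\T_\nu$,
\[
P(x_k)\succeq\delta I\qquad\text{and}\qquad A_\nu(x_k)+h_\nu^2E_\nu I\preceq-\delta I.
\]
\end{VP}

A function that passes is a contraction metric on $K$ \cite[Theorem 4.9]{GHM}. Since $M\succeq I/(2L)$ and $C\succeq I$, the margin in the convergence theorem \cite[Theorem 4.12]{GHM} can be taken to be
\[
\delta_0=1/(6L).
\]

\section{Cost of the Approximation using RBF}\label{rbf}

In this section we bound the number of collocation points from both sides. Let $\cH$ be the Hilbert space of $\Sb$-valued functions with entries in the native space of the kernel.

\begin{definition}[Optimal recovery]
For a finite nonempty set $X\subset K_2$, let $S_X$ be the element of least norm in $\cH$ with $F(S_X)=-C$ on $X$. Let $N^*$ be the least cardinality of a set $X$ such that the CPA interpolation of $S_X$ on some triangulation passes Verification Problem \ref{vp} with margin $\delta_0$.
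\end{definition}

The function $S_X$ is the one computed in \cite{GW18,GW19,GHM}. We only use its minimality. Together with Sobolev extension from a ball and the embedding $H^\sigma\subset C^2$, it shows for $r\in\{1,2\}$ that
\begin{equation}\label{min}
X\subset K_r,\quad F(R)=-C\text{ on }X\qquad\Longrightarrow\qquad\|S_X\|_{C^2(\R^n)}\le c\|R\|_{C^m(K_r)}.
\end{equation}
For the upper bound we will take $R=M$.

\begin{lemma}[Derivatives of the PDE solution]\label{der}
For $f\in\cF_\e$ we have $\|M\|_{C^m(K)}\le(G/\e)^a$ and $\|M\|_{C^m(K_{r_0})}\le\e^{-a}$.
\end{lemma}

\begin{proof}
On each of the two balls we have $\|D\ph_t\|\le\Gamma e^{-\e t/2}$ for all $t\ge0$. On $K_{r_0}$ this holds with $\Gamma=1$. By \eqref{basic}, $\ph_T(K)\subset K_{r_0}$ for $T=\e^{-1}\log(\sqrt L/r_0)$, so on $K$ it holds with $\Gamma=Ge^{\e T/2}\le cG\e^{-1/2}$.

We show by induction that $\|D^j\ph_t\|\le(\Gamma/\e)^ae^{-\e t/2}$ for $1\le j\le m+1$. For $j\ge2$, the derivative $Y=D^j\ph_t(x)$ solves $\dot Y=Df(\ph_tx)Y+J$ with $Y(0)=0$. Here $J$ is a sum of terms
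\[
D^if(\ph_tx)[D^{j_1}\ph_t,\dots,D^{j_i}\ph_t],\qquad i\ge2,\quad j_1+\dots+j_i=j,\quad j_l\ge1.
\]
Thus $\|J(t)\|\le(\Gamma/\e)^ae^{-\e t}$. The ball is positively invariant, so variation of constants gives $\|Y(t)\|\le\int_0^t\Gamma e^{-\e(t-s)/2}\|J(s)\|\,ds$, which completes the induction. Now differentiate \eqref{M} under the integral.
\end{proof}

For the lower bound we need a much smaller competitor than $M$. We construct it by cutting off the integral \eqref{M} with a clock that stands still at the collocation points. The resulting estimate involves neither $G$ nor the distances between the points.

\begin{proposition}[Size of the optimal recovery]\label{size}
If $f\in\cF_\e$ and $X\subset K_2$ has $N$ points, then
\[
\|S_X\|_{C^2(\R^n)}\le\e^{-a}N^m.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: removing the equilibrium.} Take a smooth function $\vartheta$, supported in the interior of $K_{r_0}$, with $\vartheta=1$ on $K_{r_0/2}$ and $\|\vartheta\|_{C^{m+1}}\le\e^{-a}$. Put $R_0=\vartheta M$ and
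\[
Q=C+F(R_0)=(1-\vartheta)C+(\nabla\vartheta\cdot f)M.
\]
Then $Q=0$ on $K_{r_0/2}$. By Lemma \ref{der}, the $C^m(K_2)$-norms of $R_0$ and $Q$ are at most $\e^{-a}$. It remains to find $R_1$ with $F(R_1)=-Q$ on $X$ and $\|R_1\|_{C^m(K_2)}\le\e^{-a}N^m$, because \eqref{min} then applies to $R=R_0+R_1$.

\emph{Step 2: the clock.} Let $\tau=1/(4L)$ and $\eta=r_0^2\tau/(8N)$. Mollify the indicator function of $\{\dist(\cdot,X)\ge\eta/2\}$ at scale $\eta/4$. This gives a smooth $\chi:\R^n\to[0,1]$ with $\chi=0$ on $X$, with $\chi=1$ where $\dist(\cdot,X)\ge\eta$, and with $\|D^j\chi\|\le c\eta^{-j}$ for $j\le m$. Define
\[
u(t,x)=\int_0^t\chi(\ph_sx)\,ds.
\]
For $x\in K_2$ and $0\le t\le\tau$, Gronwall's lemma gives
\[
|\ph_tx|\le2|x|,\qquad|f(\ph_tx)-f(x)|\le(e^{L\tau}-1)|f(x)|\le\tfrac12|f(x)|.
\]
If $|x|\ge r_0/4$, then $|f(x)|\ge r_0^2$ by \eqref{basic}. The component of $\ph_tx$ in the direction of $f(x)$ therefore increases with speed at least $r_0^2/2$. During $[0,\tau]$ the solution spends time at most $4\eta/r_0^2$ in any ball of radius $\eta$, and so at most $\tau/2$ within distance $\eta$ of $X$. Hence
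\begin{equation}\label{clock}
u(\tau,x)\ge\tau/2\qquad\text{for }r_0/4\le|x|\le2.
\end{equation}

\emph{Step 3: the truncated integral.} Fix a smooth function $\omega$ with $\omega(0)=1$ and $\omega=0$ on $[\tau/2,\infty)$. Put
\[
Z(t,x)=D\ph_t(x)^TQ(\ph_tx)D\ph_t(x),\qquad R_1(x)=\int_0^\tau\omega(u(t,x))\,Z(t,x)\,dt.
\]
The flow property gives $D\ph_s(x)^TZ(t,\ph_sx)D\ph_s(x)=Z(t+s,x)$ and $u(t,\ph_sx)=u(t+s,x)-u(s,x)$. Differentiating at $s=0$, we find
\[
F(Z(t,\cdot))=\partial_tZ,\qquad\nabla_xu\cdot f=\partial_tu-\chi(x).
\]
At $x\in X$ we have $\chi(x)=0$, so $F(\omega(u)Z)=\partial_t(\omega(u)Z)$ there. Consequently
\[
F(R_1)(x)=\omega(u(\tau,x))\,Z(\tau,x)-Q(x),\qquad x\in X.
\]
If $|x|\ge r_0/4$, the first term vanishes by \eqref{clock}. Otherwise it vanishes because $\ph_\tau x\in K_{r_0/2}$. Thus $F(R_1)=-Q$ on $X$.

Finally, $\|\ph_t\|_{C^{m+1}(K_2)}\le c$ for $t\le\tau$. By the chain rule, the $C^m(K_2)$-norms of $Z(t,\cdot)$ and $\omega(u(t,\cdot))$ are at most $\e^{-a}$ and $c\eta^{-m}$, respectively. This gives the required bound on $R_1$.
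\end{proof}

\begin{theorem}[Number of collocation points]\label{main}
There is a constant $a$ such that the following holds for all $\e$ and all $f\in\cF_\e$.
\begin{enumerate}[label=(\alph*)]
\item Let $X\subset K_2$ have $N$ points, and let $P$ be $S_X$ or its CPA interpolation on any triangulation. If $P\succeq\delta I\succ0$ and $F(P)\preceq0$ on $K$, then $N\ge\e^a(\delta G^2)^{1/m}$.
\item Let $h\le(\e/G)^a$, and let $X\subset K$ come within distance $h$ of every point of $K$. Then the CPA interpolation of $S_X$ on any $(h,d)$-bounded triangulation passes with margin $\delta_0$.
\item We have $\e^aG^{2/m}\le N^*\le(G/\e)^a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $H=\|S_X\|_{C^2(\R^n)}$.

(a) The values of $P$ are convex combinations of values of $S_X$, so $\|P\|\le H$. By \eqref{int}, $\|P(x)\|\ge\delta\|D\ph_t(x)\|^2$ for all $x\in K$ and $t\ge0$. Hence $\delta G^2\le H$, and Proposition \ref{size} gives the claim.

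(b) By \eqref{min} with $R=M$ and Lemma \ref{der}, $H$ is bounded by a fixed power of $G/\e\ge2$. Choosing $a$ large therefore makes $Hh$ smaller than any prescribed constant, and it ensures $\cD_\cT\subset K_2$. The function $F(S_X)$ is Lipschitz on $K_2$ with constant $cH$, and every point of $\cD_\cT$ is within $2h$ of $X$. Thus
\[
F(S_X)\preceq-(1-cHh)I\quad\text{on }\cD_\cT.
\]
Letting $t\to\infty$ in \eqref{int} gives $S_X\succeq(1-cHh)I/(2L)$ on $K$, and so $S_X\succeq(1/(2L)-cHh)I$ at all vertices. By \eqref{interp} we have $\|A_\nu(x_k)-F(S_X)(x_k)\|\le cHh$ and $E_\nu\le cH$. Both constraints therefore hold with margin $\delta_0$.

(c) The lower bound follows from (a). For the upper bound apply (b) to a standard triangulation and a set of at most $ch^{-n}$ points, and enlarge $a$.
\end{proof}

With Lemma \ref{growth} we obtain the following.

\begin{corollary}[Exponential cost]\label{expo}
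For the systems \eqref{quad},
\[
\frac{2\Lambda}{m}\le\liminf_{\e\to0}\e\log N^*\le\limsup_{\e\to0}\e\log N^*\le a\Lambda.
\]
In particular, $N^*=e^{\Theta(1/\e)}$ if and only if $\Lambda>0$.
\end{corollary}

In practice one accepts any positive margin. This does not help if the equilibrium is among the points used. Proposition \ref{planarprop} gives a version without that assumption.

\begin{proposition}[Lower bound without a margin]\label{nomargin}
Consider \eqref{quad}, and let $X\subset K_2$ have $N$ points, one of which is $0$. Let $P$ be $S_X$, or its CPA interpolation on a $(1,d)$-bounded triangulation that has $0$ as a vertex. If $P$ is a contraction metric on $K$, then $N\ge\e^ae^{2\Lambda/(3m\e)}$.
\end{proposition}

\begin{proof}
The collocation condition at $0$ gives $P(0)=S_X(0)=C/(2\e)\succeq I$. In particular $H=\|S_X\|_{C^2(\R^n)}\ge1$. The function $P$ is Lipschitz on $K$ with constant $cH$; in the CPA case this follows from \eqref{osc}. So $P\succeq I/2$ on $K_r$ with $r=c\e/H\le\e$, for a small constant $c$. Lemma \ref{growth} and \eqref{int} give $H\ge\frac12r^2e^{2\Lambda/\e-2\Lambda}$, that is, $H^3\ge c\e^2e^{2\Lambda/\e}$. Now apply Proposition \ref{size}.
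\end{proof}

\begin{remark}
Theorem \ref{main}(a) covers every adaptive or greedy choice of points. It also holds if the collocation equations are relaxed to $F(S)\preceq-C$ on $X$, or replaced by a Tikhonov-regularized least-squares problem. In both cases the minimizer has norm at most $\|S_X\|_\cH$, which is all that the proof needs.
\end{remark}

\section{Cost of the Verification using CPA Interpolation}\label{cpa}

We first show that the solution of \eqref{pde} can be exponentially expensive to verify, however it is computed. We then replace it by a different metric and prove that the resulting mesh size has the optimal order.

\subsection{Interpolating the PDE Solution}

\begin{theorem}[Mesh size for the PDE solution]\label{mesh}
Consider \eqref{quad}, and assume that
\begin{equation}\label{axis}
g(e_n)=0,\qquad Dg(e_n)v=\lambda v\quad\text{for some }v\in\R^n\setminus\{0\},\qquad\kappa:=2\lambda/\e\ge20.
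\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Let $355e^{-\kappa}<\rho\le1$. Then the CPA interpolation of $M$ on $\cT_\rho$ is not a contraction metric on $K$. The same holds for every function that is uniformly close enough to $M$ on $K$.
\item Let $P$ be a CPA function on any triangulation $\cT$, with $-\frac32C\preceq F(P)\preceq-\frac12C$ on $K$. Then $\cT$ has at least $e^{\kappa-2}/(4\kappa^2)$ simplices.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $v^TCv=1$. On the axis we have $f(ze_n)=-\e ze_n$ and $Df(ze_n)v=(\lambda z-\e)v$. Let $p(z)=v^TP(ze_n)v$, with left derivative $p'_-$. Then
\begin{equation}\label{onaxis}
v^TF(P)(ze_n)v=\e\big[(\kappa z-2)p(z)-zp'_-(z)\big],\qquad0<z\le1.
\end{equation}
For $P=M$ this equals $-1$, and the substitution $u=1-e^{-\e t}$ in \eqref{M} gives
\begin{equation}\label{q}
q(z):=v^TM(ze_n)v=\frac1\e\int_0^1(1-u)e^{\kappa zu}\,du\ge\frac{e^{\kappa z-1}}{2\e\kappa^2},\qquad0\le z\le1.
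\end{equation}
The inequality comes from restricting the integral to $u\ge1-1/\kappa$.

(a) Let $P$ interpolate $M$ on $\cT_\rho$, and let $z$ be the largest multiple of $\rho$ in $(0,1]$. Then $z\ge\max(1/2,1-\rho)$. We have $p(z)=q(z)$ and $p'_-(z)=(q(z)-q(z-\rho))/\rho$. If \eqref{onaxis} is nonpositive at $z$, then
\[
1\ge\e z\big(q'(z)-p'_-(z)\big)=\frac z\rho\int_0^1(1-u)e^{\kappa zu}\big(e^{-\kappa\rho u}-1+\kappa\rho u\big)\,du.
\]
Restrict again to $u\ge1-1/\kappa\ge1/2$, and use $e^{-s}-1+s\ge\frac13\min(s,s^2)$ for $s\ge0$. This gives
\[
1\ge\frac{e^{\kappa z-1}}{48\kappa}\min(1,\kappa\rho).
\]
Since $e^{\kappa/2-1}>48\kappa$, we must have $\kappa\rho<1$. Then $\kappa z\ge\kappa-1$, and so $\rho\le48e^{2-\kappa}<355e^{-\kappa}$, contrary to the assumption. Hence \eqref{onaxis} is positive at $z$. It depends continuously on the values at two vertices in $K$, which proves the second assertion too.

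(b) Letting $t\to\infty$ in \eqref{int} gives $p\ge q/2$. Consider an open subinterval of $[1-1/\kappa,1]$ on which $p$ is affine. There $p'>0$, because \eqref{onaxis} is negative. By \eqref{q}, the derivative of \eqref{onaxis} with respect to $z$ is
\[
\e\big[\kappa p+(\kappa z-3)p'\big]\ge\e\kappa q/2\ge e^{\kappa-2}/(4\kappa).
\]
Since \eqref{onaxis} stays in $[-\frac32,-\frac12]$, the subinterval has length at most $4\kappa e^{2-\kappa}$. Each simplex meets the axis in a convex set on which $p$ is affine, and these sets cover $[1-1/\kappa,1]$. The claim follows.
\end{proof}

Since $S_X\to M$ uniformly on $K$ as the fill distance tends to zero \cite[Theorem 3.6]{GHM}, part (a) shows that the mesh threshold $h^*$ of \cite[Theorem 4.12]{GHM} is necessarily exponentially small for these systems. It applies equally to the approximations of \cite{GHM23}. Part (b) shows that an adaptive triangulation also needs exponentially many simplices if it is to keep the residual of \eqref{pde} small.

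\subsection{A Linear Program for the Logarithm of the Metric}

By \eqref{int}, every contraction metric varies in size by a factor of at least $G^2$. Equation \eqref{pde} keeps $F(M)$ constant, while the interpolation error grows with $M$. We therefore look for a metric $e^WI$ for which $F$ scales with the metric.

\begin{LP}\label{lp}
Let $\cT$ be $(h,d)$-bounded with $h\le1$.

\noindent\textbf{Variables:} one number $W(x_k)$ for each vertex. We write $\nabla W_\nu$ for the gradient on $\T_\nu$ of their CPA interpolation $W$.

\noindent\textbf{Constraints:} for every simplex $\T_\nu$ and all its vertices $x_k,x_l$,
\begin{align}
|W(x_l)-W(x_k)|&\le\sqrt{h_\nu},\label{L1}\\
\nabla W_\nu\cdot f(x_k)+\mu(x_k)+nd\,|f(x_k)|+22n^4dL\,h&\le0.\label{L2}
\end{align}
\end{LP}

The program uses neither $\e$, nor the function $V$, nor the position of the equilibrium.

\begin{theorem}[Verification at mesh size $c\e^2$]\label{lpthm}
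Let $f\in\cF_\e$, and let $\cT$ be $(h,d)$-bounded with $h\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $W$ satisfies \eqref{L1} and \eqref{L2}, then the CPA interpolation $P$ of the values $e^{W(x_k)}I$ passes Verification Problem \ref{vp}. Any prescribed margin is reached by adding a constant to $W$.
\item There is $c_0=c_0(n,L,d)>0$ such that Linear Program \ref{lp} is feasible whenever $h\le c_0\e^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $P=pI$, fix a vertex $x_k$ of $\T_\nu$, and put $s_l=W(x_l)-W(x_k)$. By \eqref{L1}, $s_l^2\le h_\nu\le1$. The affine function
\[
\ell=\frac{p}{p(x_k)}-1-\big(W-W(x_k)\big)
\]
on $\T_\nu$ has the vertex values $e^{s_l}-1-s_l\in[0,h_\nu]$. By \eqref{osc}, $\|\nabla\ell\|_1\le nd$. Therefore
\[
A_\nu(x_k)\preceq p(x_k)\big(\mu(x_k)+\nabla W_\nu\cdot f(x_k)+nd\,|f(x_k)|\big)I.
\]
Moreover, $0<p\le3p(x_k)$ on $\T_\nu$. Thus $C_\nu\le3p(x_k)$ and, by \eqref{osc}, $D_\nu\le3nd\,p(x_k)/h_\nu$. It follows that $h_\nu^2E_\nu\le21n^4dL\,h\,p(x_k)$. Now \eqref{L2} gives
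\[
A_\nu(x_k)+h_\nu^2E_\nu I\preceq-h\,p(x_k)I,
\]
so $P$ passes with margin $h\min p$. Adding a constant to $W$ preserves the constraints and multiplies $p$ by any desired positive factor.

(b) Let $b=(2+nd)L$ and $r_1=\e/b$, and define
\[
U=\frac{2b}{\e}\sqrt{V+r_1^2}.
\]
By \eqref{basic}, $\mu(x)+nd|f(x)|\le-2\e+b|x|$. By (F3), $\nabla U\cdot f\le-2bV/\sqrt{V+r_1^2}$. This is nonpositive everywhere, and it is at most $-b|x|$ when $|x|\ge r_1$. Hence
\begin{equation}\label{U}
\nabla U\cdot f+\mu+nd\,|f|\le-\e\qquad\text{on }K_2.
\end{equation}
From $|\nabla V|\le L|x|$, $\|D^2V\|\le L$ and $V\ge|x|^2$ we also get
\begin{equation}\label{DU}
|\nabla U(x)|\le\frac c\e,\qquad\|D^2U(x)\|\le\frac{c}{\e\max(|x|,r_1)}.
\end{equation}

Set $W(x_k)=U(x_k)$, and let $h\le c_0\e^2$ with $c_0$ small. Then $|W(x_l)-W(x_k)|\le ch_\nu/\e\le\sqrt{h_\nu}$, which is \eqref{L1}. We also have $h\le r_1$, so $|f(x_k)|\le2L\max(|x|,r_1)$ for all $x\in\T_\nu$. By \eqref{interp} and \eqref{DU},
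\[
\big|(\nabla W_\nu-\nabla U(x_k))\cdot f(x_k)\big|\le ch/\e.
\]
By \eqref{U}, the left side of \eqref{L2} is at most $-\e+ch/\e$, which is negative for small $c_0$.
\end{proof}

On a standard triangulation with $\rho$ of order $\e^2$, the program has $O(\e^{-2n})$ variables and constraints.

\subsection{Optimality of the Mesh Size}

For $n\ge3$ consider the cubic system
\begin{equation}\label{cubic}
\dot x=-\e x+\big(-x_2-x_1x_3^2,\ \ x_1-x_2x_3^2,\ \ (x_1^2+x_2^2)x_3,\ \ 0,\dots,0\big)^T.
\end{equation}
It satisfies $x\cdot f(x)=-\e|x|^2$, so it belongs to $\cF_\e$ for a suitable $L$ independent of $\e$. In the $(x_1,x_2)$-plane, solutions spiral slowly inwards through a region where the $x_3$-direction expands. The proof below shows that a triangulation acts like a diffusion of strength $\rho$ on this motion, and that the inward drift cannot compensate for it unless $\rho=O(\e^2)$.

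\begin{theorem}[No contraction metric on coarser meshes]\label{opt}
There are absolute constants $\e_1,c_1>0$ such that, for $\e\le\e_1$ and $\rho\ge c_1\e^2$, no CPA function on $\cT_\rho$ with values in $\Sb$ is a contraction metric for \eqref{cubic} on $K$.
\end{theorem}

\begin{proof}
Fix a smooth $2\pi$-periodic function $\beta\ge0$ with mean $1$ that vanishes outside $[\pi/6,\pi/3]+2\pi\mathbb Z$. Let $c_1=2560\max\beta^2$. For $j\in\mathbb N$, each simplex of $\cT_{\rho/j}$ lies in a simplex of $\cT_\rho$. If $c_1\e^2\le1/40$, we may therefore assume $c_1\e^2\le\rho\le1/20$.

\emph{Step 1: a scalar inequality.} Suppose that $P$ is a CPA contraction metric. The plane $x_3=\dots=x_n=0$ is invariant, and $\cT_\rho$ induces the planar standard triangulation on it. From now on we work in this plane, where all triangles have diameter less than $0.1$. In polar coordinates $\dot r=-\e r$ and $\dot\theta=1$, and we have $Df\,e_3=(r^2-\e)e_3$. So $p=P_{33}$ is positive on the unit disc and satisfies $p'_++2(r^2-\e)p\le0$. For $\e\le1/32$ this gives
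\begin{equation}\label{decay}
p'_+\le-p/16\qquad\text{for }1/4\le r\le1.
\end{equation}

\emph{Step 2: a test function.} Define
\[
\gamma(\theta)=\exp\Big(\e\int_0^\theta(1-\beta)\Big),\qquad\xi=r\gamma(\theta),\qquad\psi=(\xi-0.3)_+^2.
\]
The function $\gamma$ is periodic, and
\begin{equation}\label{xi}
\nabla\xi\cdot f=-\e\beta\xi.
\end{equation}
As $\e\to0$ we have $\gamma\to1$ in $C^2$. So for small $\e$ the following statements hold.
\begin{itemize}[nosep]
\item $\gamma+\gamma''>0$. Hence $\xi$ is convex, and so is $\psi$.
\item $0.9r\le\xi\le1.1r$. Hence $\psi\le1$ on the unit disc, and $\psi=0$ for $r\le1/4$.
\item On $\Sigma=\{r\ge1/4,\ \pi/6\le\theta\le\pi/3\}$ we have $\partial_2\xi\ge1/4$, $f_1<0$ and $f_2\ge1/10$.
\end{itemize}

\emph{Step 3: a touching point.} Among the vertices in the unit disc, let $x$ maximize $\psi/p$. The maximum is positive, so $|x|>1/4$. After scaling $p$, we have $p(x)=\psi(x)$, and $p\ge\psi$ at all these vertices. Since $\psi$ is convex, $p\ge\psi$ holds at all points with $r\le0.9$.

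We claim that $|x|\le0.9$. Otherwise the solution through $x$ needs time $t\ge\e^{-1}\log1.8$ to reach $r=1/2$, where $p\ge\psi\ge0.15^2$. Then \eqref{decay} gives $1\ge\psi(x)=p(x)\ge0.15^2e^{t/16}$, which is false for small $\e$.

\emph{Step 4: the inequality at $x$.} Let $x,y_1,y_2$ be the vertices of a triangle into which $f(x)$ points, so that $f(x)=\sum_i\alpha_i(y_i-x)$ with $\alpha_i\ge0$. Both $y_i$ lie in the unit disc. Hence
\[
-\frac{\psi(x)}{16}\ge p'_+(x)=\sum_i\alpha_i\big(p(y_i)-p(x)\big)\ge\sum_i\alpha_i\big(\psi(y_i)-\psi(x)\big).
\]
Put $s=\xi(x)-0.3>0$ and $\Delta_i=\xi(y_i)-\xi(x)$. By convexity, $\Delta_i\ge\nabla\xi(x)\cdot(y_i-x)$. For every real $\Delta$ we have $(s+\Delta)_+^2-s^2\ge2s\Delta+\Delta_+^2$. With \eqref{xi} we obtain
\begin{equation}\label{key}
\sum_i\alpha_i(\Delta_i)_+^2\le2\e\beta\xi s-\frac{s^2}{16}\le16\e^2\beta^2\xi^2,
\end{equation}
where $\beta$ and $\xi$ are evaluated at $x$.

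The first inequality forces $\beta>0$, so $x\in\Sigma$. There we may take the triangle with $y_1=x-\rho e_1$ and $y_2=x+\rho e_2$. Then $\alpha_2=f_2(x)/\rho\ge1/(10\rho)$ and $\Delta_2\ge\rho/4$, so the left side of \eqref{key} is at least $\rho/160$. Since $\xi(x)\le0.99$, we conclude that $\rho<c_1\e^2$, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{opt} concerns the contraction condition itself. It therefore also limits semidefinite programming and any sharper version of the error term $E_\nu$. In contrast, by \eqref{interp} the CPA interpolation of $|x|^2$ decreases along solutions of \eqref{cubic} in $K\setminus K_{1/10}$ as soon as $\rho\le c\e$.
\end{remark}

\section{Examples}\label{ex}

\subsection{A Planar System}

The simplest system of the form \eqref{quad} is
\begin{equation}\label{planar}
\dot x_1=-\e x_1+x_1x_2,\qquad\dot x_2=-\e x_2-x_1^2.
\end{equation}
It is a limiting case of the planar family in \cite{ZZG}, where the time change from Lemma \ref{growth} also appears. For $\e\le1/10$, condition \eqref{axis} holds with $v=e_1$ and $\lambda=1$. Already for $\e=1/20$, Theorem \ref{mesh} shows that the interpolation of $M$ on $\cT_\rho$ fails for all $2\cdot10^{-15}\le\rho\le1$.

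For this system the lower bound for collocation needs no assumption on the margin, and its only assumption on the points holds whenever the fill distance is at most $1/4$.

\begin{proposition}[Collocation for the planar system]\label{planarprop}
Let $X\subset K_2$ have $N$ points, including a point $y$ with $|y-e_2/2|\le1/4$. If $S_X$ is a contraction metric for \eqref{planar} on $K$, then $N\ge\e^ae^{1/(10m\e)}$.
\end{proposition}

\begin{proof}
Let $H=\max(1,\|S_X\|_{C^2(\R^2)})$. Since $F(S_X)(y)\preceq-I$, we have $F(S_X)(\ph_ty)\preceq-I/2$ for $0\le t\le c/H$. By \eqref{int}, $S_X(y)\succeq(c/H)I$.

In the coordinates $x=r(\sin\theta,\cos\theta)$, the system reads $\dot r=-\e r$, $\dot\theta=r\sin\theta$. Write $y=\ph_T(x)$ with $|x|=1$. We have $|\theta|\le\pi/6$ at $y$, and hence on the whole arc from $x$ to $y$. On this arc $\operatorname{div}f=r\cos\theta-2\e\ge\frac{\sqrt3}2r-2\e$. Since $1/4\le|y|\le3/4$, Liouville's formula gives
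\[
\|D\ph_T(x)\|^2\ge\det D\ph_T(x)\ge|y|^2\exp\Big(\frac{\sqrt3\,(1-|y|)}{2\e}\Big)\ge\frac1{16}e^{1/(5\e)}.
\]
By \eqref{int} again, $H\ge\|S_X(x)\|\ge(c/H)e^{1/(5\e)}$. Now apply Proposition \ref{size}.
\end{proof}

The corresponding method for Lyapunov functions \cite{GH15} behaves quite differently here. The equation $\nabla V\cdot f=-|x|^2$ has the solution $|x|^2/(2\e)$, whose optimal recovery has $C^2$-norm $O(1/\e)$. By the argument for Theorem \ref{main}(b), $O(\e^{-2})$ points and triangles give a CPA function that decreases along solutions in $K\setminus K_{1/10}$.

\subsection{The Rigid Body and Perturbations}

Euler's equations for a damped rigid body include the case
\[
g(x)=(x_2x_3,\ x_1x_3,\ -2x_1x_2)^T,
\]
in which $e_3$ is the intermediate axis. For $\e\le1/10$, condition \eqref{axis} holds with $v=e_1+e_2$ and $\lambda=1$. Since $D\Phi_s(e_3)v=e^sv$, we have $\Lambda\ge1$. So Corollary \ref{expo}, Proposition \ref{nomargin} and Theorem \ref{mesh} all give exponential lower bounds.

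One motivation for contraction metrics in \cite{GHM} is that they can be reused for perturbed systems. In both of our examples, the same gap appears in the size of the admissible perturbations.

\begin{proposition}[Robustness]
Consider \eqref{quad} under assumption \eqref{axis}.
\begin{enumerate}[label=(\alph*),nosep]
\item $M$ is not a contraction metric on $K$ for the field $f(x)+\eta x$ if $\eta\ge\e\kappa^2e^{1-\kappa}$.
\item With $U$ from the proof of Theorem \ref{lpthm}, $e^UI$ is a contraction metric on $K$ for every $\tilde f$ with $\|\tilde f-f\|_{C^1(K)}\le c\e^2$.
\item The field $f+(\e^2/\lambda)e_n$ has no contraction metric on $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The perturbation changes $v^TF(M)(e_n)v$ from $-1$ to $-1+\eta(2q(1)+q'(1))$, which is positive by \eqref{q}.

(b) By \eqref{DU}, the perturbation changes $\nabla U\cdot f+\mu$ by at most $(c/\e)\|\tilde f-f\|_{C^1(K)}$. Now use \eqref{U}.

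(c) The point $(\e/\lambda)e_n\in K$ is an equilibrium of the perturbed field, and the Jacobian there annihilates $v$. So $v^TF(P)v=0$ at this point for every $P$.
\end{proof}

\section{Conclusion}

For a fixed kernel and margin, the number of collocation points needed by the RBF--CPA method is governed by the transient growth of the variational equation. For simple quadratic systems with damping $\e$, both of its steps are exponentially expensive in $1/\e$, so sharper error estimates cannot make the method polynomial. The verification problem itself is much cheaper. On the class $\cF_\e$ it can be solved by linear programming at mesh size $c\e^2$, and for $n\ge3$ this order is optimal on standard triangulations.

We have not determined the exact power of $G$ in Theorem \ref{main}, and our lower bounds for collocation do not cover kernels that vary with $\e$. Theorem \ref{opt} leaves open the optimal order in the plane, and how much can be gained by fitting the triangulation to the system.

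\begin{small}
\begin{thebibliography}{99}
\bibitem{AJ} A.~A. Ahmadi and R.~Jungers, \emph{Lower bounds on complexity of Lyapunov functions for switched linear systems}, Nonlinear Anal. Hybrid Syst. \textbf{21} (2016), 118--129.
\bibitem{CL} C.~Cossu and T.~Loiseleux, \emph{On the convective and absolute nature of instabilities in finite difference numerical simulations of open flows}, J. Comput. Phys. \textbf{144} (1998), 98--108.
\bibitem{G15} P.~Giesl, \emph{Converse theorems on contraction metrics for an equilibrium}, J. Math. Anal. Appl. \textbf{424} (2015), 1380--1403.
\bibitem{GH13} P.~Giesl and S.~Hafstein, \emph{Construction of a CPA contraction metric for periodic orbits using semidefinite optimization}, Nonlinear Anal. \textbf{86} (2013), 114--134.
\bibitem{GH15} P.~Giesl and S.~Hafstein, \emph{Computation and verification of Lyapunov functions}, SIAM J. Appl. Dyn. Syst. \textbf{14} (2015), 1663--1698.
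\bibitem{GHK} P.~Giesl, S.~Hafstein, and C.~Kawan, \emph{Review on contraction analysis and computation of contraction metrics}, J. Comput. Dyn. \textbf{10} (2023), 1--47.
\bibitem{GHM} P.~Giesl, S.~Hafstein, and I.~Mehrabinezhad, \emph{Computation and verification of contraction metrics for exponentially stable equilibria}, arXiv:1909.10334 (2019).
\bibitem{GHM23} P.~Giesl, S.~Hafstein, and I.~Mehrabinezhad, \emph{Contraction metrics by numerical integration and quadrature: uniform error estimate}, Proc. ICINCO 2023, vol.~1, 196--205.
\bibitem{GW18} P.~Giesl and H.~Wendland, \emph{Kernel-based discretization for solving matrix-valued PDEs}, SIAM J. Numer. Anal. \textbf{56} (2018), 3386--3406.
\bibitem{GW19} P.~Giesl and H.~Wendland, \emph{Construction of a contraction metric by meshless collocation}, Discrete Contin. Dyn. Syst. Ser. B \textbf{24} (2019), 3843--3863.
\bibitem{KD} H.~Kushner and P.~Dupuis, \emph{Numerical methods for stochastic control problems in continuous time}, 2nd ed., Springer, 2001.
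\bibitem{LBS} G.~Leonov, I.~Burkin, and A.~Shepeljavyi, \emph{Frequency methods in oscillation theory}, Kluwer, 1996.
\bibitem{LS} W.~Lohmiller and J.-J. Slotine, \emph{On contraction analysis for non-linear systems}, Automatica \textbf{34} (1998), 683--696.
\bibitem{Ma} S.~Marin\'osson, \emph{Lyapunov function construction for ordinary differential equations with linear programming}, Dyn. Syst. \textbf{17} (2002), 137--150.
\bibitem{Pr} V.~M. Preciado, \emph{Neurosymbolic synthesis of contraction metrics with certified verification}, arXiv:2611.21247 (2026).
\bibitem{We} H.~Wendland, \emph{Scattered data approximation}, Cambridge University Press, 2005.
\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan, \emph{Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity}, arXiv:2612.03890 (2026).
\end{thebibliography}
\end{small}
\end{document}
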